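\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\bN}{\mathbf N}
\newcommand{\loss}{\ell_{\log}}
\newcommand{\hq}{\widehat q}
\newcommand{\hp}{\widehat p}
\newcommand{\hk}{\widehat\kappa}
\newcommand{\hf}{\widehat f_\lambda}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Erep}{E_{\mathrm{rep}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}

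\title[How Much Do Symbol Names Matter?]{How Much Do Symbol Names Matter?\\ Sharp Margin Transfer Along the Whole Logistic Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A kernel logistic classifier trained on a template task should score strings of new symbols almost as an ideal template-level classifier does. Guan and Bradic bounded the gap by a collision certificate that grows like $\lambda^{-2}$ as the ridge parameter $\lambda$ decreases. We determine the true order of the gap. Let $\rho$ be the token diversity and $T=\log(1+1/\lambda)$. Collisions between wildcards cost $T/\rho$ when $T\le c\rho$, and $T/\sqrt\rho$ in the worst case when $T\ge C\rho$. On unseen symbols, the rate $T/\rho$ is guaranteed for all $\lambda$ exactly when the ideal hard-margin problem is strictly complementary. Collisions with template literals cost order $1/\lambda$. Each rate has a matching lower bound. We also give a condition on the collision probability, with optimal constant, under which all unseen strings are classified correctly down to the ridgeless limit.
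\end{abstract}

\maketitle

\section{Introduction}

Template tasks test whether a model learns a rule about symbols or memorizes their names \cite{Boix}. Training strings are obtained by filling the wildcards of a few labeled templates, such as $\alpha\beta\alpha\mapsto+1$ and $\alpha\beta\beta\mapsto-1$. Test strings fill the same templates with other tokens. If a kernel is invariant under renaming, then two strings with no substituted token in common interact only through their templates. Learning therefore reduces to a finite ideal problem, up to the effect of tokens that happen to be reused.

Guan and Bradic \cite{GB} quantified this effect for ridge-regularized kernel logistic regression. Their main theorem concerns one test string $x$ and one ridge parameter $\lambda$. It states that, with high probability, the trained score differs from the ideal score by at most a certificate $B^\sharp_\lambda(x,\delta)$. This certificate is a collision statistic times $\lambda^{-2}$, plus further nonnegative terms.

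Large margins require small $\lambda$, and the ideal margin grows only like $\log(1/\lambda)$. When the collision statistic has order $1/\rho$, the certificate thus exceeds the margin once $\lambda$ falls below about $\rho^{-1/2}$. In particular, it gives no information about the ridgeless limit. We show that the margin transfers along the entire regularization path, and we find the rate.

\subsection{Our contributions}

Write $T=\log(1+1/\lambda)$. A test string is \emph{fresh} if its substituted tokens avoid all template literals. It is \emph{unseen} if they also avoid the training set. A \emph{literal hit} is a training string that is not fresh.

\smallskip\noindent\textbf{Informal theorem.}
\emph{Fix the ideal problem. Suppose that there are no literal hits, $\lambda\le1$, $\rho$ is large, and $n\ge C\rho\log\rho$. The worst-case gap between the trained and ideal scores has the following order, with matching upper and lower bounds.}
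\begin{center}
\begin{tabular}{lcc}
\toprule
Test strings & $T\le c\rho$ & $T\ge C\rho$\\
\midrule
unseen; ideal problem strictly complementary & $T/\rho$ & $T/\rho$\\
unseen; any other ideal problem & $T/\rho$ & $T/\sqrt\rho$\\
all fresh strings & $T/\rho$ & $T/\sqrt\rho$\\
\bottomrule
\end{tabular}
\end{center}

On this scale the certificate of \cite{GB} has order $e^{2T}/\rho$. Our upper bound, Theorem~\ref{thm:main}, is proved under the standing assumptions of \cite{GB}, for collision density below a constant. It holds simultaneously for all $\lambda$ and all test strings. A fraction $\hq_\lit$ of literal hits adds a term of order $\hq_\lit/\lambda$, which is also necessary. The lower bounds are in Theorem~\ref{thm:lower}.

For classification we obtain an exact constant. Let $q$ be the within-template collision probability, $1/R_*$ the ideal hard margin, and $\delta_*$ the gap between the kernel diagonal and its ideal value. Theorem~\ref{thm:threshold} shows that
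\[
\delta_*R_*^2\,q<4
\]
suffices for all unseen strings to be classified correctly, for large $n$ and all small $\lambda$. No constant larger than $4$ suffices.

\subsection{Related work}

\textbf{Unseen symbols.}
Boix-Adser\`a et al.\ \cite{Boix} introduced template tasks, the template matrix and the diversity $\rho$. For squared loss and a suitable ridge they proved an error bound of order $\sqrt{\log(1/\delta)/n}+\rho^{-1/2}$. The logistic formulation, the ideal scorer and the collision graph are due to \cite{GB}, the closest work. Tong and Pehlevan \cite{TP} study the same--different task for multilayer perceptrons with Gaussian symbols. Lippl and Stachenfeld \cite{LS} show that kernel models on compositional tasks lose margin to features that memorize. Our $T/\rho$ lower bound is an effect of this kind.

\textbf{Invariant kernels.}
Averaging over a group splits a reproducing kernel Hilbert space into an invariant part and its orthogonal complement \cite{Elesedy,Orbanz}. Lemma~\ref{lem:avg} applies this known device to renamings. It shows that the collision perturbation is essentially positive semidefinite, a property that the certificates of \cite{GB} do not use.

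\textbf{Logistic paths and hard margins.}
On separable data, the ridge path \cite{RZH} and gradient descent \cite{Soudry} converge in direction to the hard-margin classifier. Support vectors with zero multiplier already need separate treatment in \cite{Soudry}. Lemma~\ref{lem:path} is an elementary quantitative version of this convergence, in the dual spirit of \cite{JT}. Shamir \cite{Shamir} gives a perturbation bound for hard-margin classifiers whose nuisance features are nearly orthogonal. Here the nuisance features may repeat and be linearly dependent. We treat literal hits by the stability argument of \cite{BE}.

\section{Problem setup and idealized analysis}\label{sec:setup}

Let $\cV$ be a finite or countable vocabulary. A template is a string of length $k$ made of wildcards and of tokens, called literals. Fix templates $z_1,\dots,z_r$ with labels $y_b\in\{\pm1\}$. Let $\cR$ be the set of all their literals, and $w\ge1$ the largest number of distinct wildcards in a template. We assume $|\cV\setminus\cR|\ge2w$.

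The class $\cX_b$ consists of the strings obtained from $z_b$ by an injective substitution that avoids the literals of $z_b$. For $x\in\cX_b$, let $S(x)$ be the set of substituted tokens. The string $x$ is \emph{fresh} if $S(x)\cap\cR=\varnothing$.

The $n$ training examples are i.i.d. Example $i$ has template $\tau(i)=b$ with probability $p_b$. Its string $X_i$ is then drawn from an arbitrary law on $\cX_b$, and its label is $Y_i=y_b$. Write $S_i=S(X_i)$, $I_b=\{i:\tau(i)=b\}$, $n_b=|I_b|$ and $\hp_b=n_b/n$. A fresh $x$ is \emph{unseen} if $S(x)$ is disjoint from every $S_i$. By Chernoff's bound, the event
\[
\Erep=\{\hp_b\ge p_b/2\text{ for all }b\}
\]
has probability at least $1-re^{-np_{\min}/8}$.

A positive semidefinite kernel $K$ on $\cV^k$ is \emph{token-symmetric} if $K(\pi x,\pi x')=K(x,x')$ for all permutations $\pi$ of $\cV$. For such a kernel there is a template matrix $\bN$ with
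\begin{equation}\label{eq:N}
K(x,x')=N_{bb'}\quad\text{for fresh }x\in\cX_b,\ x'\in\cX_{b'}\text{ with }S(x)\cap S(x')=\varnothing,
\end{equation}
because any two such pairs differ by a permutation.

\begin{assumption}[Standing assumptions of \cite{GB}]
The classes $\cX_b$ are disjoint, $p_{\min}=\min_bp_b>0$, the kernel is token-symmetric, $\bN\succ0$, and $K_*=\sup_xK(x,x)<\infty$.
\end{assumption}

Unless stated otherwise, $c,C>0$ depend only on $(\bN,y,p_{\min},K_*,k)$. They never depend on $n$, $\lambda$, $\cV$ or the substitution laws.

Let $\loss(t)=\log(1+e^{-t})$, $\sigma(t)=1/(1+e^{-t})$ and $G=\diag(y)\bN\diag(y)$. Let $\mathcal H$ be the Hilbert space of $K$. The estimator and the vector of signed ideal scores are
\[
\hf=\arg\min_{f\in\mathcal H}\frac1n\sum_i\loss(Y_if(X_i))+\frac\lambda2\|f\|^2,
\qquad
h^*=\arg\min_{h\in\R^r}\sum_b\hp_b\loss(h_b)+\frac\lambda2h^\top G^{-1}h.
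\]
For fresh $x\in\cX_b$ the ideal score is $S^{\mathrm{id}}_\lambda(x)=y_bh_b^*$. Our object of study is the transfer error
\[
\cE_\lambda(x)=\bigl|\hf(x)-S^{\mathrm{id}}_\lambda(x)\bigr|.
\]

The first tool applies to both minimization problems. It says that the total dual mass has order $T=\log(1+1/\lambda)$, although its trivial bound is $1/\lambda$. Let $W$ be the inverse of $t\mapsto te^t$ on $[0,\infty)$, and let $\avg$ denote an unweighted average.

\begin{lemma}[Dual mass and margins]\label{lem:path}
Let $(\varphi_i)$ be finitely many vectors in a Hilbert space, with $\|\varphi_i\|^2\le K_*$. Let $\pi_i\ge\pi_0>0$ sum to one. Suppose that $\{f:\langle f,\varphi_i\rangle\ge1\text{ for all }i\}$ is nonempty. Let $f^\infty$ be its point of least norm, and $R=\|f^\infty\|$. Let $f$ minimize $\sum_i\pi_i\loss(\langle f,\varphi_i\rangle)+\frac\lambda2\|f\|^2$, and put
\[
m_i=\langle f,\varphi_i\rangle,\qquad \alpha_i=\pi_i\sigma(-m_i)/\lambda,\qquad A=\sum_i\alpha_i,\qquad M=-\log(\lambda A).
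\]
Then $f=\sum_i\alpha_i\varphi_i$, and the following hold.
\begin{enumerate}
\item[(i)] $A^2/R^2\le\|f\|^2\le AM\le R^2M^2$ and $M\ge W(1/(\lambda R^2))$.
\item[(ii)] $(2K_*)^{-1}\log(1+K_*/\lambda)\le A\le R^2\log(1+1/(\lambda R^2))$.
\item[(iii)] If $M\ge\log(2/\pi_0)$, then $\avg_{i\in I}m_i\ge M-\log\frac{2}{\pi_0|I|}$ for every nonempty $I$.
\item[(iv)] $\|f-Tf^\infty\|\le C'\sqrt T$ for $T\ge C'$, where $C'$ depends only on $K_*,R,\pi_0$.
\end{enumerate}
In (i) and (ii), $R$ may be replaced by any larger number.
\end{lemma}

The ideal problem is the case of $\R^r$ with inner product $h^\top G^{-1}h'$ and $\varphi_b=Ge_b$. Thus
\begin{equation}\label{eq:ideal}
h^*=Ga^*,\qquad a^*_b=\hp_b\,\sigma(-h_b^*)/\lambda .
\end{equation}
Let $h^\infty$ minimize $h^\top G^{-1}h$ subject to $\min_bh_b\ge1$. Call the minimum $R_*^2$, and put $a^\infty=G^{-1}h^\infty$. The optimality conditions are $a_b^\infty\ge0$ and $a_b^\infty(h_b^\infty-1)=0$. Whenever all $\hp_b\ge p_{\min}/4$, part (iv) gives
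\begin{equation}\label{eq:idealpath}
\|h^*-Th^\infty\|_\infty\le C\sqrt T\qquad(T\ge C).
\end{equation}

\begin{definition}[Strict complementarity]
Put $\iota=1$ if some $b$ has both $h_b^\infty=1$ and $a_b^\infty=0$. Otherwise put $\iota=0$, and call $(\bN,y)$ \emph{strictly complementary}.
\end{definition}

If $\iota=1$, then $G_{bI}G_{II}^{-1}\mathbf 1=1$ for the support $I$ of $a^\infty$ and some $b\notin I$. Hence $\iota=0$ for Lebesgue-almost every $\bN$.

\section{Collision-graph control along the regularization path}\label{sec:main}

Join two strings when they share a substituted token. We need only four statistics of this graph, and none of them counts edges between training strings of different templates.

\begin{definition}[Collision statistics]
Let $\hq_\lit$ be the fraction of training strings that are not fresh, and let
\begin{gather*}
\hq=\max_b\frac{\#\{(i,j)\in I_b^2:S_i\cap S_j\ne\varnothing\}}{n_b^2},\qquad
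\hk=\max_{b,\,t\in\cV}\frac{\#\{i\in I_b:t\in S_i\}}{n_b},\\
\hq_x=\max_b\frac{\#\{i\in I_b:S_i\cap S(x)\ne\varnothing\}}{n_b}.
\end{gather*}
Pairs with $i=j$ are included in $\hq$. Note that $\hk^2\le\hq\le w\hk$ and $\hq_x\le w\hk$. Also $\hq_x=0$ for unseen $x$.
\end{definition}

Token symmetry restricts the sign of the perturbation as well as its support.

\begin{lemma}[Positivity of the perturbation]\label{lem:avg}
Let $\varepsilon=2K_*w^2/|\cV\setminus\cR|$, with $\varepsilon=0$ for infinite $\cV$. There is a matrix $\bN^\av\succeq0$ with $\max_{b,b'}|N^\av_{bb'}-N_{bb'}|\le\varepsilon$, and a map $\xi$ from fresh strings to a Hilbert space, such that
\[
K(x,x')=N^\av_{bb'}+y_by_{b'}\langle\xi(x),\xi(x')\rangle\qquad(x\in\cX_b,\ x'\in\cX_{b'}\text{ fresh}).
\]
In particular $\|\xi(x)\|^2\le K_*$.
\end{lemma}

For the next two lemmas, suppose that there are no literal hits and no empty blocks. Put
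\begin{gather*}
m_i=Y_i\hf(X_i),\qquad \theta_i=\sigma(-m_i),\qquad \alpha_i=\frac{\theta_i}{\lambda n},\qquad a_b=\sum_{i\in I_b}\alpha_i,\qquad A=\sum_ba_b,\\
h=Ga,\qquad v=\sum_i\alpha_i\xi(X_i),\qquad s=\max_b\Bigl\|\avg_{i\in I_b}\xi(X_i)\Bigr\|.
\end{gather*}
Since $\hf=\sum_i\alpha_iY_iK(X_i,\cdot)$, every fresh $x\in\cX_b$ satisfies
\begin{equation}\label{eq:split}
y_b\hf(x)=h_b+u(x),\qquad
u(x)=y_b\sum_i\alpha_iY_i\bigl(K(x,X_i)-N_{b\tau(i)}\bigr)=\varepsilon_b+\langle v,\xi(x)\rangle .
\end{equation}
Here $\varepsilon_b$ does not depend on $x$, and $|\varepsilon_b|\le\varepsilon A$. By \eqref{eq:N}, $u(x)=0$ for unseen $x$.

Write $u_i=u(X_i)$ and $\bar\theta_b=\avg_{I_b}\theta_i$. Define the \emph{effective offset} $o_b$ by $\sigma(-h_b-o_b)=\bar\theta_b$. It lies between the least and greatest $u_i$ in the block, and
\begin{equation}\label{eq:offset}
h=Ga,\qquad a_b=\hp_b\,\sigma(-h_b-o_b)/\lambda .
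\end{equation}
This is the ideal system \eqref{eq:ideal} with $r$ shifts. Its sensitivity to the shifts is bounded uniformly in $\lambda$.

\begin{lemma}[Template stability]\label{lem:stab}
Let $\nu$ be the least eigenvalue of $\bN$. Any solution $(a,h,o)$ of \eqref{eq:offset} satisfies
\[
\|h-h^*\|_\infty^2\le K_*\sum_b\min\bigl\{\nu^{-1},\max(a_b,a_b^*)\bigr\}\,o_b^2 .
\]
In particular $\|h-h^*\|_\infty\le\chi\|o\|_\infty$, where $\chi=\sqrt{K_*r/\nu}$.
\end{lemma}

Individual values $u_i$ can have order $sA$. The offsets are usually of second order in $s$. To state this, put
\[
\bar u_b=\avg_{i\in I_b}u_i,\qquad \tilde u_b=\frac1{a_b}\sum_{i\in I_b}\alpha_iu_i,\qquad \gamma_b=\bar u_b-\tilde u_b .
\]

\begin{lemma}[Offset bounds]\label{lem:offset}\leavevmode
\begin{enumerate}
\item[(i)] $o_b\ge\tilde u_b$ and $\gamma_b\ge0$. If $\bar\theta_b\le1/2$, then $|o_b-\bar u_b|\le\gamma_b$.
\item[(ii)] $\|v\|\le sA$, $\ |\bar u_b|\le(\varepsilon+s^2)A$, and $\sum_ba_b\gamma_b\le s^2A^2/4$.
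\item[(iii)] $|o_b-\bar u_b|\le K_*s^2A^2/2$.
\end{enumerate}
\end{lemma}

Our first main result bounds the transfer error by the realized statistics.

\begin{theorem}[Transfer along the whole path]\label{thm:main}
There are $c,C>0$ such that on $\Erep\cap\{\hq\le c\}$, for every $\lambda>0$ and every fresh $x$,
\begin{equation}\label{eq:main}
\cE_\lambda(x)\le C\,T\min\{B_{\rm glob},\,B_{\rm loc},\,B_{\rm dens}(x)\}+\frac{2K_*\hq_\lit}{\lambda},
\end{equation}
where
\[
B_{\rm glob}=\sqrt{\hq},\qquad
B_{\rm loc}=\begin{cases}\hk,&\hk T\le c,\\+\infty,&\text{otherwise,}\end{cases}\qquad
B_{\rm dens}(x)=\hq\,(1+T)^\iota+\hq_x\,e^{C\sqrt{\hq}\,T}.
\]
\end{theorem}

The second result replaces the statistics by population quantities. Let $X,X'$ be independent draws from the law on $\cX_b$, and set
\[
q=\max_b\Pp\bigl(S(X)\cap S(X')\ne\varnothing\bigr),\qquad \frac1\rho=\max_{b,t}\Pp\bigl(t\in S(X)\bigr).
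\]
Then $q\le w/\rho$. Let $q_\lit$ be the probability of a literal hit.

\begin{theorem}[Population control of the statistics]\label{thm:pop}
Let $\delta\in(0,1)$, $n_0=np_{\min}/2$ and $L=\log(3r/\delta)$. With probability at least $1-re^{-np_{\min}/8}-\delta$, the event $\Erep$ holds and
\[
\hq\le q+\sqrt{\frac{6qL}{n_0}}+\frac{1+2L}{n_0},\qquad
\hk\le\frac2\rho+\frac{1+\log(3nw/\delta)}{n_0},\qquad
\hq_\lit\le2q_\lit+\frac Ln\mathbf 1_{\{q_\lit>0\}} .
\]
\end{theorem}

For example, let $q_\lit=0$ and $q+L/n\le c$. With the same probability,
\[
\sup_{\lambda>0}\ \sup_{x\text{ fresh}}\frac{\cE_\lambda(x)}{T}\le C\sqrt{q+\frac Ln},
\qquad\text{and if }\iota=0,\quad
\sup_{\lambda>0}\ \sup_{x\text{ unseen}}\frac{\cE_\lambda(x)}{T}\le C\Bigl(q+\frac Ln\Bigr).
\]
By \eqref{eq:idealpath}, every fresh string then has signed margin at least $T/2$ for every $\lambda\le c$. By Lemma~\ref{lem:path}(iv), the same two bounds compare the trained hard-margin classifier with the ideal one.

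\begin{remark}[Comparison with the earlier certificate]
In the notation of \cite{GB}, four of the five terms in the minimum defining $B^\sharp_\lambda$ are at least $K_*A_\Delta/(8\lambda^2)$. The fifth is at least $K_*^2\|Q^{1/2}Q_qQ^{1/2}\|_{\rm op}/(2\lambda^2)$. Neither numerator depends on $\lambda$. In the task of Theorem~\ref{thm:lower}(i) below, both have order at least $1/\rho$. Thus $B_\lambda^\sharp\ge c/(\rho\lambda^2)$ on that task. Theorem~\ref{thm:main} replaces $\lambda^{-2}$ by $\log(1+1/\lambda)$ for wildcard collisions, and by $\lambda^{-1}$ for literal hits. Also $Te^{T/2}\le1/\lambda$, so for small $\hq$ the test term in $B_{\rm dens}$ never costs more than the order $\hq_x/\lambda$ charged in \cite{GB}.
\end{remark}

\section{A sharp classification threshold}\label{sec:threshold}

For the sign of an unseen score, all constants can be made explicit. In this section $\cV$ is infinite. This loses nothing for the limiting transformer kernel of \cite{Boix,GB}, which depends only on equalities between tokens and is positive semidefinite for every vocabulary size. Let
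\[
\delta_*=\max_b\max_{x\in\cX_b}\bigl(K(x,x)-N_{bb}\bigr),\qquad W_\lambda=W\bigl(1/(\lambda R_*^2)\bigr).
\]

\begin{theorem}[The constant four]\label{thm:threshold}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that the sample has no literal hits and no empty blocks, and that $\widehat\Omega:=\delta_*R_*^2\hq<4$. For every $\lambda>0$ and every unseen $x\in\cX_b$,
\[
y_b\hf(x)\ge\Bigl(1-\tfrac12\widehat\Omega^{1/2}\Bigr)W_\lambda-\log\frac1{\hp_b}-\frac{e^{-W_\lambda/2}}{\hp_b}.
\]
\item[(ii)] For every $\Omega>4$ and every integer $d\ge1$, there is a three-template task with $q_\lit=0$, $q=1/d$ and $\delta_*R_*^2q=\Omega$ that has the following property. With probability tending to one as $n\to\infty$, all unseen strings of one template are misclassified for all sufficiently small $\lambda$.
\end{enumerate}
\end{theorem}

Since $W_\lambda\to\infty$ as $\lambda\to0$, part (i) and Theorem~\ref{thm:pop} show that $\delta_*R_*^2q<4$ suffices when $q_\lit=0$. The condition has no separate dependence on $r$, $p_{\min}$ or the least eigenvalue of $\bN$.

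\section{Optimality of the rates}\label{sec:lower}

All tasks in the next theorem satisfy the standing assumptions and have infinite vocabulary. Within each part, the kernel and templates do not depend on $d$.

\begin{theorem}[Lower bounds]\label{thm:lower}
In (i) and (ii), fix any $\bN\succ0$, labels $y$ and positive masses $p$. The tasks there have these ideal data and no literal hits.
\begin{enumerate}
\item[(i)] For each integer $d\ge1$ there is a task with $\rho=1/q=d$ such that, on $\Erep$ and for all $\lambda\le1$,
\[
\max_{x\text{ unseen}}\cE_\lambda(x)\ge c\,T\Bigl(\frac1d+\frac1n\Bigr).
\]
\item[(ii)] For each power of two $d\ge4$ there is a task with $d/2\le\rho\le5d$ such that, with probability at least $1-5rd\,e^{-np_{\min}/(40d)}$,
\[
\max_{x\text{ fresh}}\cE_\lambda(x)\ge c\,T/\sqrt d\qquad\text{whenever }T\ge Cd .
\]
If $\iota=1$, the same holds for the maximum over unseen strings.
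\item[(iii)] For each integer $d\ge2$ there is a two-template task with $\rho=d$ and $q_\lit=1/(2d)$ such that, on $\Erep$ and for all $\lambda>0$,
\[
\max_{x\text{ unseen}}\cE_\lambda(x)\ge\tfrac13\min\{1,\hq_\lit/\lambda\}-C\lambda T^2 .
\]
\end{enumerate}
\end{theorem}

For $n\ge C\rho\log\rho$, Theorem~\ref{thm:pop} gives $\hq,\hk\le C/\rho$ with high probability. Theorem~\ref{thm:main} and parts (i) and (ii) then yield the table in the introduction. The worst case there is over tasks with the given ideal data, diversity at least $\rho$, and $K_*,k$ below a sufficiently large fixed constant. The change of regime is abrupt: the worst error is bounded at $T=c\rho$ and has order $\sqrt\rho$ at $T=C\rho$. By (iii), literal hits can cause an error of order one already at $\lambda\asymp1/\rho$.

\section{Discussion}

Without literal hits, weak regularization does not endanger fresh-symbol classification. Collisions remove at most a small fraction of the margin, and the within-template collision density alone bounds that fraction. Finer graph structure can raise the relative error from $1/\rho$ to $1/\sqrt\rho$, but only when $\lambda$ is exponentially small in $\rho$.

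The constants in Theorem~\ref{thm:main} depend on the conditioning of $\bN$ and, when $\iota=0$, on how strict the complementarity is. For moderate $\lambda$ the explicit certificate of \cite{GB} may therefore be numerically smaller, and one can use the smaller of the two bounds. Our lower bounds use specially built kernels, so a particular transformer kernel may do better. We have treated binary labels only.

\appendix

\section{Auxiliary results}

We use two elementary facts. The inequalities $e^t-1\le te^t\le(e^{2t}-1)/2$ give
\begin{equation}\label{eq:W}
\tfrac12\log(1+2z)\le W(z)\le\log(1+z).
\end{equation}
By concavity, $\log(1+\beta/\lambda)$ lies between $\min(1,\beta)T$ and $\max(1,\beta)T$ for every $\beta>0$.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Put $\theta_i=\sigma(-m_i)$, so that $m_i=\log\frac{1-\theta_i}{\theta_i}$. Stationarity gives $f=\sum_i\alpha_i\varphi_i$. Pairing with $f^\infty$ gives $A\le R\|f\|$. Pairing with $f$ and using Jensen's inequality gives
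\[
\|f\|^2=\sum_i\alpha_im_i\le\sum_i\alpha_i\log\frac1{\theta_i}\le A\log\sum_i\frac{\alpha_i}{A\theta_i}=AM .
\]
Hence $A/R^2\le M$. Since $(A/R^2)e^M=1/(\lambda R^2)$, it follows that $A/R^2\le W(1/(\lambda R^2))\le M$. This proves (i) and the upper bound in (ii), using only $\|f^\infty\|\le R$.

Next, $m_i\le K_*A$ gives $\lambda A\ge\frac12e^{-K_*A}$. Thus $K_*A\ge W(K_*/(2\lambda))$, and \eqref{eq:W} completes (ii).

In (iii) we have $\sum_{i\in I}\theta_i\le e^{-M}/\pi_0\le1/2$. Hence $m_i\ge-\log(2\theta_i)$, and Jensen's inequality gives the claim.

For (iv), part (ii) gives $|M-T|\le C'\log T$ for large $T$. Put $M'=M-\log(2/\pi_0)>0$. By (iii) for singletons, $f/M'$ is feasible for the hard-margin problem. As $f^\infty$ is the projection of $0$ onto the feasible set,
\[
\|f-M'f^\infty\|^2\le\|f\|^2-M'^2R^2\le R^2(M^2-M'^2)\le2R^2M\log(2/\pi_0).
\]
The triangle inequality finishes the proof.
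\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $\phi$ be the feature map of $K$. Take a finite $V\subset\cV\setminus\cR$ with $|V|\ge2w$, and let $\pi,\pi'$ be independent uniform permutations of $V$. For $x\in\cX_b$ with $S(x)\subset V$, the vector $\psi_b=\E\phi(\pi x)$ depends only on $b$. Put
\[
N^V_{bb'}=\langle\psi_b,\psi_{b'}\rangle=\E K(\pi x,\pi'x').
\]
The sets $\pi S(x)$ and $\pi'S(x')$ meet with probability at most $w^2/|V|$. So \eqref{eq:N} gives $|N^V_{bb'}-N_{bb'}|\le2K_*w^2/|V|$. By token symmetry,
\[
K(x,x')-N^V_{bb'}=\E\langle\phi(\pi x)-\psi_b,\ \phi(\pi x')-\psi_{b'}\rangle ,
\]
which is positive semidefinite on such strings. For finite $\cV$, take $V=\cV\setminus\cR$ and $\bN^\av=\bN^V$. Otherwise let $V$ increase to $\cV\setminus\cR$ and take $\bN^\av=\bN$. In both cases $y_by_{b'}(K(x,x')-N^\av_{bb'})$ is positive semidefinite on fresh strings. Let $\xi$ be its feature map.
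\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $\eta=a-a^*$. Since $\sigma$ is increasing and $0<\sigma'\le\sigma$, the mean value theorem applied to \eqref{eq:ideal} and \eqref{eq:offset} gives
\[
\eta_b=-\Lambda_b\bigl((G\eta)_b+o_b\bigr),\qquad0<\Lambda_b\le\max(a_b,a^*_b).
\]
Therefore $D:=\eta^\top G\eta+\sum_b\eta_b^2/\Lambda_b$ equals $-\eta^\top o$. Also $D\ge\sum_b(\nu+\Lambda_b^{-1})\eta_b^2$. Cauchy--Schwarz yields $D\le\sum_bo_b^2/(\nu+\Lambda_b^{-1})$. Finally, $(G\eta)_b^2\le G_{bb}\,\eta^\top G\eta\le K_*D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
Averages are over $I_b$. We have $h_b+u_i=\log\frac{1-\theta_i}{\theta_i}$ and $h_b+o_b=\log\frac{1-\bar\theta_b}{\bar\theta_b}$.

(i) The function $F(\theta)=\theta\log\frac{1-\theta}\theta$ is concave on $(0,1)$, since $F''(\theta)=-1/(\theta(1-\theta)^2)$. Hence $-F(1-\theta)=(1-\theta)\log\frac{1-\theta}{\theta}$ is convex. Jensen's inequality for these two functions gives
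\[
\avg\theta_iu_i\le\bar\theta_bo_b,\qquad\avg(1-\theta_i)u_i\ge(1-\bar\theta_b)o_b .
\]
Since $\avg\theta_iu_i=\bar\theta_b\tilde u_b$, these inequalities read
\[
-\gamma_b\le o_b-\bar u_b\le\frac{\bar\theta_b}{1-\bar\theta_b}\,\gamma_b .
\]
This forces $\gamma_b\ge0$ and proves (i).

(ii) Put $\bar\xi_b=\avg\xi(X_i)$. By \eqref{eq:split},
\[
0\le\sum_ba_b\gamma_b=\sum_ba_b\langle v,\bar\xi_b\rangle-\|v\|^2\le sA\|v\|-\|v\|^2\le s^2A^2/4 .
\]
Thus $\|v\|\le sA$. The bound on $\bar u_b=\varepsilon_b+\langle v,\bar\xi_b\rangle$ follows.

(iii) The map $z\mapsto z/(1+z)$ is concave and increasing. Apply Jensen's inequality to it with $z=e^{-m_i}$, and then with $z=e^{m_i}$. This gives
\[
-\log\avg e^{-u_i}\le o_b\le\log\avg e^{u_i}.
\]
Within a block, the $u_i$ lie in an interval of length $2\sqrt{K_*}\,sA$. By Hoeffding's lemma, $\log\avg e^{\pm(u_i-\bar u_b)}$ is at most one eighth of the square of this length.
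\end{proof}

\section{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: removing literal hits.}
In each block the fraction of hits is at most $|\cR|\hk\le rk\sqrt{\hq}$, which is at most $1/2$ for small $c$. Delete the terms of the hits from the training objective, keeping the factor $1/n$. Call the new minimizer $f'$. The deleted terms have total gradient of norm at most $\sqrt{K_*}\,\hq_\lit$. By $\lambda$-strong convexity, $\|\hf-f'\|\le\sqrt{K_*}\,\hq_\lit/\lambda$. So every score moves by at most $K_*\hq_\lit/\lambda$. Deleting the same examples from the ideal objective moves each ideal score by at most the same amount. This gives the last term of \eqref{eq:main}.

After rescaling, the reduced problems are the trained and ideal problems of the remaining sample, with ridge $\lambda/(1-\hq_\lit)\ge\lambda$. In passing to them, $T$ does not increase, $\hq$ grows by a factor at most $4$, and $\hk,\hq_x$ grow by a factor at most $2$. We may therefore assume that there are no hits and that $\hp_b\ge p_{\min}/4$.

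\emph{Step 2: basic sizes.}
Take a template with a wildcard, and consider the token in one wildcard slot. By Cauchy--Schwarz, it agrees for at least a fraction $1/|\cV\setminus\cR|$ of the pairs in that block. Hence $\varepsilon\le2K_*w^2\hq$. By \eqref{eq:N} and Lemma~\ref{lem:avg}, $s^2\le2K_*\hq+\varepsilon$.

For every $a'\in[0,\infty)^r$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cone}
a'^\top Ga'\ge(a'^\top h^\infty)^2/R_*^2\ge\|a'\|_1^2/R_*^2 .
\end{equation}
By Lemma~\ref{lem:avg}, each convex combination of the vectors $Y_i\phi(X_i)$ thus has squared norm at least $R_*^{-2}-\varepsilon$. For small $c$ this is at least $R_*^{-2}/2$. If $g$ is the combination of least norm, then $g/\|g\|^2$ has all margins at least one. So Lemma~\ref{lem:path} applies to the sample with
\begin{equation}\label{eq:R}
R^{-2}\ge R_*^{-2}-\varepsilon .
\end{equation}
Writing $A^*=\sum_ba_b^*$, we conclude that
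\[
\varepsilon+s^2\le C\hq,\qquad A\le CT,\qquad A^*\le CT .
\]

\emph{Step 3: the bound $B_{\rm glob}$.}
By \eqref{eq:split} and Lemma~\ref{lem:offset}(ii), every fresh $x$ has $|u(x)|\le(\varepsilon+\sqrt{K_*}\,s)A$. The offsets obey the same bound. Lemma~\ref{lem:stab} then gives
\begin{equation}\label{eq:glob}
|u(x)|+\|o\|_\infty+\|h-h^*\|_\infty\le C\sqrt{\hq}\,T .
\end{equation}
It remains to note that $\cE_\lambda(x)\le\|h-h^*\|_\infty+|u(x)|$.

\emph{Step 4: the bound $B_{\rm loc}$.}
Put $t=6K_*w\hk A^*$. If $\hk T\le c$ with $c$ small, then $(1+\chi)t\le1$. For $U\in[-t,t]^n$, let $h^U$ minimize
\[
\frac1n\sum_i\loss(h_{\tau(i)}+U_i)+\frac\lambda2h^\top G^{-1}h ,
\]
and put $\alpha_i^U=\sigma(-h^U_{\tau(i)}-U_i)/(\lambda n)$. Both depend continuously on $U$, by strong convexity. Stationarity shows that $h^U$ and the block sums of $\alpha^U$ solve \eqref{eq:offset} with offsets in $[-t,t]$. Hence $\|h^U-h^*\|_\infty\le\chi t$. Since $\log\sigma$ is $1$-Lipschitz,
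\[
\alpha_i^U\le e^{(1+\chi)t}a_b^*/n_b\le3a_b^*/n_b\qquad(i\in I_b).
\]

Define $u^U(x)$ by the sum in \eqref{eq:split}, with $\alpha^U$ in place of $\alpha$. For fresh $x$, at most $w\hk n_b$ terms from block $b$ are nonzero. So $|u^U(x)|\le6K_*w\hk A^*=t$. By Brouwer's theorem, the map $U\mapsto(u^U(X_i))_i$ has a fixed point in $[-t,t]^n$.

At this point, $f=\sum_i\alpha_i^UY_iK(X_i,\cdot)$ has margins $h^U_{\tau(i)}+U_i$. It therefore satisfies the stationarity equation of the training objective, and $f=\hf$. Consequently $\cE_\lambda(x)\le(1+\chi)t\le C\hk T$.

\emph{Step 5: the bound $B_{\rm dens}$ with the factor $1+T$.}
For $i\in I_b$ we have $|u_i-o_b|\le2\sqrt{K_*}\,sA$. Hence $\alpha_i\le(a_b/n_b)e^{2\sqrt{K_*}sA}$, and the sum in \eqref{eq:split} gives
\[
|u(x)|\le2K_*\hq_xA\,e^{2\sqrt{K_*}sA}\le CT\,\hq_x\,e^{C\sqrt{\hq}\,T}.
\]
Parts (ii) and (iii) of Lemma~\ref{lem:offset} give
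\begin{equation}\label{eq:second}
\|o\|_\infty\le C\hq\,T(1+T).
\end{equation}
By Lemma~\ref{lem:stab}, $\|h-h^*\|_\infty$ obeys a bound of the same form.

\emph{Step 6: removing the factor $1+T$ when $\iota=0$.}
Define $\beta>0$ by $2\beta=\min_b\max\{a_b^\infty,h_b^\infty-1\}$. Use \eqref{eq:idealpath}, \eqref{eq:glob} and $a=G^{-1}h$. They show that we can choose $c$ small and $T_1$ large so that, for $T\ge T_1$, each of
\[
\|a-Ta^\infty\|_\infty,\qquad\|h+o-Th^\infty\|_\infty,\qquad\|h^*-Th^\infty\|_\infty
\]
is at most $\beta T$. Enlarging $T_1$, we also have $\bar\theta_b=\lambda a_b/\hp_b\le C\lambda T\le1/2$. For $T\le T_1$, Step 5 suffices. For $T\ge T_1$, each block is of one of two kinds.

If $a_b^\infty\ge2\beta$, then $a_b\ge\beta T$. Lemma~\ref{lem:offset}(i) and (ii) give
\[
|o_b|\le|\bar u_b|+\frac{s^2A^2}{4a_b}\le C\hq\,T .
\]
If $h_b^\infty\ge1+2\beta$, then $\max(a_b,a_b^*)\le\lambda^{-1}e^{-(1+\beta)T}\le e^{-\beta T}$. By \eqref{eq:second},
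\[
\max(a_b,a_b^*)\,o_b^2\le Ce^{-\beta T}\hq^{\,2}T^2(1+T)^2\le C\hq^{\,2}T^2 .
\]
In both cases the term of block $b$ in Lemma~\ref{lem:stab} is at most $C\hq^{\,2}T^2$. Hence $\|h-h^*\|_\infty\le C\hq\,T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Condition on a template assignment in $\Erep$, so that $n_b\ge n_0$. The collision density of block $b$ is at most $1/n_b+U_b$, where $U_b$ is the fraction of colliding pairs $i<j$, and $U_b=0$ if $n_b=1$.

For $n_b\ge2$, write $U_b$ as an average, over orderings of the block, of means of $j=\lfloor n_b/2\rfloor\ge n_b/3$ independent Bernoulli variables with parameter at most $q$ \cite{Hoeffding}. By Jensen's inequality, its moment generating function is at most that of one such mean. Bernstein's bound therefore gives
\[
\Pp\Bigl(U_b>q+\sqrt{2qL/j}+2L/(3j)\Bigr)\le e^{-L}.
\]
So the first inequality fails with probability at most $\delta/3$.

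A binomial variable $Z$ with mean at most $\mu$ satisfies $\E e^Z\le e^{2\mu}$, and hence $\Pp(Z\ge2\mu+t)\le e^{-t}$. Fix $i\in I_b$ and a wildcard of $z_b$. Given $X_i$, the number of other strings in the block that use the token in this wildcard is binomial with mean at most $n_b/\rho$. A union bound over at most $nw$ choices shows that the second inequality fails with probability at most $\delta/3$. The same binomial estimate, applied to $n\hq_\lit$ without conditioning, gives the third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Here $\varepsilon=0$ and $\|\xi(x)\|^2\le\delta_*$. Features of strings with disjoint substitutions are orthogonal, so $s^2\le\delta_*\hq$. The derivation of \eqref{eq:R} now needs no smallness assumption, and gives $R\le R_*$. By Lemma~\ref{lem:path}(i) and \eqref{eq:cone},
\[
\|v\|^2=\|\hf\|^2-a^\top Ga\le AM-A^2/R_*^2\le R_*^2M^2/4 .
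\]
Thus $\bar u_b\le s\|v\|\le\widehat\Omega^{1/2}M/2$.

Evaluate the training objective at $W_\lambda f^\infty$. Its minimum is at most
\[
e^{-W_\lambda}+\tfrac12\lambda R_*^2W_\lambda^2=e^{-W_\lambda}(1+W_\lambda/2)\le e^{-W_\lambda/2}.
\]
Hence $\avg_{I_b}\loss(m_i)\le e^{-W_\lambda/2}/\hp_b$. Now $m_i=-\log\theta_i-\loss(m_i)$ and $\bar\theta_b\le e^{-M}/\hp_b$. By Jensen's inequality,
\[
h_b+\bar u_b=\avg_{I_b}m_i\ge M-\log(1/\hp_b)-e^{-W_\lambda/2}/\hp_b .
\]
Subtract the bound on $\bar u_b$, and use $M\ge W_\lambda$ and $y_b\hf(x)=h_b$.
\end{proof}

\section{Constructions for the lower bounds}

\subsection{A family of kernels}
The \emph{pattern} of a string records which of its positions hold equal symbols. Suppose that the templates have distinct patterns. For $x$ with the pattern of $z_b$, let $\xi(x)\in\ell^2(\cV)$ be a linear combination of the basis vectors $e_{x_j}$ at the wildcard positions of $z_b$, with coefficients depending only on $b$ and $j$. Define
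\[
K(x,x')=N_{bb'}+y_by_{b'}\langle\xi(x),\xi(x')\rangle ,
\]
and set $K=0$ if either string has the pattern of no template. This kernel is bounded, positive semidefinite and token-symmetric. Its template matrix is $\bN$.

In feature space, a predictor is a pair $(h,v)$ with signed scores $h_b+\langle v,\xi(x)\rangle$ and squared norm $h^\top G^{-1}h+\|v\|^2$. For $\hf$ this agrees with the notation of Section~\ref{sec:main}, with $\varepsilon=0$.

The next two proofs use the templates $z_b=\omega^b\#^{r+1-b}$, where powers denote repetition. They have one wildcard $\omega$ and one literal $\#$. The wildcard is uniform on a fixed set of $d$ tokens, so $\rho=1/q=d$ and $q_\lit=0$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Write $\Omega=(2+t)^2$ with $t>0$. Take labels $(+1,-1,+1)$, and let $G$ be the Gram matrix of
\[
\psi_1=(1,0,0),\qquad\psi_2=(1,B,0),\qquad\psi_3=(1,-B,1),
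\]
where $B$ is large. Then $G\succ0$ and $R_*=1$. Let $\xi(x)=\sqrt d\,s_be_{x_1}$, with $(s_1,s_2,s_3)=(1,2+t,-t)$. Then $\delta_*R_*^2q=\Omega$.

With probability tending to one, all $3d$ strings occur in the sample. The hard-margin solution is unique, so it is then invariant under permutations of the $d$ tokens. It reduces to the least-norm $f\in\R^4$ with
\[
f_1+f_4\ge1,\qquad f_1+Bf_2+(2+t)f_4\ge1,\qquad f_1-Bf_2+f_3-tf_4\ge1 .
\]
Let $\eta=(1+t)/(2B)$. The point $(\frac12,-\eta,0,\frac12)$ is feasible. By the first constraint, the solution therefore satisfies
\[
\|f-(\tfrac12,0,0,\tfrac12)\|^2\le\|f\|^2-\tfrac12\le\eta^2 .
\]
By the third constraint, its signed score on unseen strings of template $2$ is
\[
f_1+Bf_2\le2f_1+f_3-tf_4-1\le-t/2+(3+t)\eta .
\]
This is negative for large $B$. By Lemma~\ref{lem:path}(iv), $\hf/T$ converges to the hard-margin solution as $\lambda\to0$.
\end{proof}

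\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $\xi(x)=e_{x_1}$. The coordinates of $v$ sum to $A$, and at most $\min(d,n)$ of them are nonzero. By Lemma~\ref{lem:offset}(i),
\[
\frac{A^2}{\min(d,n)}\le\|v\|^2=\sum_ba_b\tilde u_b\le\sum_ba_bo_b\le\sum_ba_bt_b+A\|h-h^*\|_\infty,
\]
where $t_b=h_b+o_b-h_b^*$. Comparing the ideal objective with its value at $0$ gives $\sigma(h_b^*)\ge2^{-1/\hp_b}\ge c$. If $t_b>0$, then
\[
\log\frac{a_b^*}{a_b}=\int_{h_b^*}^{h_b^*+t_b}\sigma(t)\,dt\ge c\,t_b ,
\]
and so $a_bt_b\le C(a_b^*-a_b)\le C\|h-h^*\|_\infty$. It follows that
\[
A^2/\min(d,n)\le(C+A)\|h-h^*\|_\infty .
\]
For $\lambda\le1$, Lemma~\ref{lem:path}(ii) gives $A\ge cT\ge c\log2$. The claim follows because $\|h-h^*\|_\infty$ is the largest error on unseen strings.
\end{proof}

\subsection{Amplification through layers of collisions}
Memorizing tokens lets the classifier lower one template score by order $T/d$. We arrange the collisions in layers so that this deficit is multiplied by $4/3$ at each layer. The layers shrink fast enough to keep the norm small.

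\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Relabel the templates so that $a_1^\infty>0$ and, if $\iota=1$, so that $a_2^\infty=0$ and $h_2^\infty=1$. Use the literal-free templates $z_b=\omega_1\cdots\omega_6\,\omega_1^b\,\omega_2^{r-b}$. Call $(x_1,x_2)$ the \emph{output} of $x$, and $(x_3,x_4)$ and $(x_5,x_6)$ its \emph{inputs}. On template $1$, set
\[
\xi(x)=(e_{x_1}-e_{x_2})-\tfrac23(e_{x_3}-e_{x_4})-\tfrac23(e_{x_5}-e_{x_6}).
\]
If $\iota=1$, set $\xi(x)=e_{x_2}-e_{x_1}$ on template $2$. On all other templates, set $\xi=0$.

\emph{The substitution laws.}
Let $J$ be the least integer with $(4/3)^J\ge\sqrt d$. For $0\le j\le J$, layer $j$ consists of $d_j=\max\{2^{-j}d,2\}$ \emph{nodes}. A node is an ordered pair of tokens, and all these tokens are distinct. Note that $J\le d$ and $d_J=2$. Template $1$ is uniform on the following strings.
\begin{itemize}
\item Each node of layer $j\ge1$ is the output of one string, whose inputs are two different nodes of layer $j-1$. All nodes of layer $j-1$ are used equally often. This is possible because $d_{j-1}=2d_j$ or $d_{j-1}=d_j=2$.
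\item Each node of layer $0$ is the output of two strings. Their inputs are $(t_1,t_2),(t_3,t_4)$ and $(t_2,t_1),(t_4,t_3)$, for four tokens used nowhere else.
\end{itemize}
There are between $2d$ and $5d$ such strings, and each token occurs in at most three of them. Every other template is uniform on $d$ strings whose tokens are used nowhere else, with one exception. If $\iota=1$, two strings of template $2$ have the two nodes of layer $J$ as their outputs. Thus $d/2\le\rho\le5d$.

By Chernoff's bound, with the stated probability every string in the support has empirical mass at least half its probability. Then $\Erep$ holds. We apply Lemma~\ref{lem:path} to the distinct strings, with their empirical masses and $\pi_0=p_{\min}/(10d)$.

\emph{Memorization reduces the norm.}
For $\mu>0$, let $\mu_j=\mu\sum_{i=0}^j(4/3)^i\le4\mu(4/3)^j$. Let $v'$ equal $\mu_j$ on the first token of each node of layer $j$, and zero elsewhere. Then $\langle v',\xi(x)\rangle=\mu$ for each training string of template $1$. Moreover,
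\[
\|v'\|^2\le16\mu^2\sum_{j\le J}(2^{-j}d+2)(16/9)^j\le Cd\mu^2,\qquad\mu_J^2\le Cd\mu^2 .
\]
Let $h'=h^\infty-\mu e_1$, and add $\mu_Je_2$ to it if $\iota=1$. The pair $(h',v')$ has all training margins at least one. Since $a_2^\infty=0$ when $\iota=1$, its squared norm is at most $R_*^2-2a_1^\infty\mu+Cd\mu^2$. Taking $\mu=c/d$ gives
\[
R^2\le R_*^2-c/d .
\]

\emph{The trained template score has a deficit.}
Let $(h,v)$ be the trained predictor, and suppose that $T\ge C_1d$ with $C_1$ large. The constants below do not depend on $C_1$. Lemma~\ref{lem:path}(i) and \eqref{eq:W} give $M\ge cT\ge\log(2/\pi_0)$. The same part of the lemma, and convexity at the point $Mh^\infty$, give
\[
M^2(R_*^2-c/d)\ge h^\top G^{-1}h\ge M^2R_*^2+2M\sum_ba_b^\infty(h_b-M).
\]
If $b\ne1$ and $a_b^\infty>0$, then $\xi=0$ on template $b$. Lemma~\ref{lem:path}(iii), applied to its $d$ strings, gives $h_b\ge M-C$. Therefore
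\begin{equation}\label{eq:deficit}
M-h_1\ge cT/d-C .
\end{equation}

\emph{The deficit is amplified.}
Let $V_j$ be the average of $v(t)-v(t')$ over the nodes $(t,t')$ of layer $j$, and put $V_{-1}=0$. At least $2^{-j}d$ strings of template $1$ have their output in layer $j$. Their average margin is $h_1+V_j-\frac43V_{j-1}$. By Lemma~\ref{lem:path}(iii) and \eqref{eq:deficit},
\[
V_j-\tfrac43V_{j-1}\ge cT/d-C-j\log2 .
\]
Multiply by $(3/4)^j$ and sum over $0\le j\le J$. The left side telescopes, so $(3/4)^JV_J\ge cT/d-C$. For large $C_1$,
\[
V_J\ge cT/\sqrt d .
\]

Choose a node $(t,t')$ of layer $J$ with $v(t)-v(t')\ge V_J$. Take two strings of template $1$ with the same new inputs and with outputs $(t,t')$ and $(t',t)$. They have the same ideal score, but their trained scores differ by at least $2V_J$. This proves the claim for fresh strings.

Finally, let $\iota=1$. Lemma~\ref{lem:path}(iii), applied to the two exceptional strings of template $2$, gives $h_2-V_J\ge M-\log(Cd)$. Also $h_1\le M$ by \eqref{eq:deficit}. Since $h_1^\infty=h_2^\infty=1$, \eqref{eq:idealpath} gives $|h_2^*-h_1^*|\le C\sqrt T$. Hence
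\[
2\|h-h^*\|_\infty\ge V_J-\log(Cd)-C\sqrt T\ge\bigl(c-CC_1^{-1/2}\bigr)T/\sqrt d .
\]
For large $C_1$ this proves the claim for unseen strings.
\end{proof}

\subsection{Literal hits}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Take $z_1=\omega\omega$ and $z_2=\#\omega$, with labels $+1,-1$ and equal masses. Let $e_\star$ be a unit vector orthogonal to $\ell^2(\cV)$. Define a token-symmetric kernel by the features
\[
\phi(tt)=4(e_\star-e_t),\qquad\phi(tt')=-(e_\star+e_t)\quad(t\ne t').
\]
Then $G=\bigl(\begin{smallmatrix}16&4\\4&2\end{smallmatrix}\bigr)\succ0$. In $z_1$, let $\omega$ be uniform on $d$ tokens that include $\#$. In $z_2$, let it be uniform on $d$ other tokens.

Let $a_1$ be the total dual weight of the fresh training strings of template $1$, and $a_H$ that of the hits $\#\#$. Put
\[
D=2\langle\hf,e_\star-e_\#\rangle=8a_1+16a_H .
\]
The signed unseen scores $h_1,h_2$ satisfy $h_1-2h_2=D$, and each hit has margin $2D$. Hence
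\[
D\ge16a_H=16\,\sigma(-2D)\,\hq_\lit/\lambda .
\]
Since $16\sigma(-2)>1$, we get $D\ge\min\{1,\hq_\lit/\lambda\}$.

In the ideal problem, $h_1^*-2h_2^*=8a_1^*>0$ and $h_2^*>0$. By Lemma~\ref{lem:path}(ii), $e^{-h_2^*}\le2\lambda a_2^*/\hp_2\le C\lambda T$. So $a_1^*\le\lambda^{-1}e^{-2h_2^*}\le C\lambda T^2$. The result follows from $3\|h-h^*\|_\infty\ge D-8a_1^*$.
\end{proof}

\end{document}
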